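\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb{F}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\poly}{\mathtt{poly}}
\DeclareMathOperator{\diag}{diag}

\title{Algorithms for Exact Covariate Balance with Arbitrary Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider matching treatment samples to control samples at minimum total distance, subject to prescribed covariate totals for the matched controls. The determinant method solves this problem in time that is polynomial in the numerical value of the distances. We give a randomized algorithm that is polynomial in their binary length, for any fixed number of integer covariates whose values are written in unary. In particular, the minimum weight assignment problem with an exact sum constraint on small vertex labels is solvable in randomized polynomial time. For fine balance on $P$ nominal covariates with $\Lambda$ levels in total, we obtain randomized running time $(2P)^{O(\Lambda^2)}$ times a polynomial. For $P$ binary covariates this is $2^{O(P^2\log P)}$, whereas the fixed-parameter algorithm of Hochbaum, Levin and Rao is doubly exponential in $P$.
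\end{abstract}

\section{Introduction}

A matched observational study compares each treatment sample with control samples taken from a larger pool. Two things are asked of the match. Matched samples should be close to each other, and the matched controls, as a group, should resemble the treatment group in the observed covariates. The first requirement alone gives an assignment problem. The second adds side constraints, such as equal counts at every level of a nominal covariate, called \emph{fine balance} \cite{RRS}, or equal means of a numerical covariate \cite{Zub}. In general these constraints destroy the network structure of the problem.

Let there be $n$ treatment samples and $n'$ control samples. The distance between treatment sample $i$ and control sample $j$ is a nonnegative integer $\delta_{ij}$ \emph{written in binary}. Some pairs may be forbidden. For a positive integer $\kappa\le n'/n$, a \emph{$\kappa$-matching} assigns $\kappa$ controls to each treatment sample and uses no control twice. The set of controls that it uses is its \emph{selection}.

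\begin{definition}[$\kappa$-matching with prescribed totals]
In the $\kappa$-TM problem, each control $j$ has a vector $a_j\in\Z_{\ge0}^d$ with $\|a_j\|_1\le\Delta$, where $\Delta\ge1$ is an integer, and a target $b\in\Z_{\ge 0}^d$ is given. The goal is a $\kappa$-matching of minimum total distance whose selection $S'$ satisfies $\sum_{j\in S'}a_j=b$.
\end{definition}

We call the case $\kappa=d=1$ the \emph{exact-sum assignment} (ESA) problem, and call the numbers $a_j$ \emph{labels}. An example is to find the closest pair matching in which the two groups have the same mean age in years.

Fine balance is another special case. Suppose that there are $P$ nominal covariates, that covariate $p$ has $k_p$ levels, and that $\ell_{p,i}$ treatment samples lie in its level $i$. Put
\[
\Lambda=\sum_{p=1}^Pk_p,\qquad K=\prod_{p=1}^Pk_p .
\]
Following Hochbaum, Levin and Rao \cite{HLR}, the \emph{$\kappa$-fine-balance matching} ($\kappa$-BM) problem asks for a $\kappa$-matching of minimum distance that uses $\kappa\ell_{p,i}$ controls from level $i$ of covariate $p$, for all $p$ and $i$. In the \emph{maximum selection fine-balance matching} (MSBM) problem all pairs are allowed, $\kappa=1$, and treatment samples may be left out. One seeks the largest treatment and control selections with equal counts at every level, and among these a matching of minimum distance.

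\subsection{Related literature}

Network flow algorithms handle fine balance on one covariate \cite{RRS}, its relaxation to minimum imbalance \cite{YSSR}, and nested covariates \cite{PKSR}. For general balance constraints, including constraints on means, Zubizarreta \cite{Zub} uses mixed integer programming.

Hochbaum, Levin and Rao \cite{HLR} proved that $\kappa$-BM is NP-hard for two covariates, and gave two kinds of positive results. First, $\kappa$-BM and MSBM are mixed integer programs with $O(K)$ integer variables, so Lenstra's algorithm \cite{Lenstra} applies. This allows arbitrary distances, but is exponential in $K$, which is $2^P$ for $P$ binary covariates. Second, the case of two covariates, one of which has a bounded number of levels, is equivalent to bipartite exact matching \cite{PY}, provided that the distances are written in unary.

The same proviso applies to the determinant method for exact problems \cite{MVV,CGM}. That method stores each number in an exponent, so it solves ESA in time polynomial in $\Delta$ and $\max\delta_{ij}$. The deterministic algorithm for bipartite exact matching announced by Du \cite{Du} concerns the unweighted problem.

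The selections of $\kappa$-matchings are the bases of a linear matroid. Eisenbrand, Rohwedder and W\k{e}grzycki \cite{ERW} find a base of a linear matroid with prescribed totals in randomized time $(d\Delta)^{O(d^2)}$ times a polynomial. This decides feasibility of $\kappa$-TM, and they point out that the algebraic techniques do not extend to optimization. Liu, Oki and Xu \cite{LOX} minimize a sum of element costs over bases whose group label avoids a given set, in time exponential in the size of that set. For matroids given by an oracle, even feasibility with one constraint has no pseudo-polynomial algorithm \cite{DKS}. In our problem there is a further difficulty: the cost of a selection is the value of an assignment problem, rather than a sum of element costs.

\subsection{Contributions}

Throughout, $\poly$ denotes a polynomial in the binary length of the input. A problem is \emph{solved in randomized time $Z$} if an algorithm with that running time never returns an infeasible solution, and returns an optimal one with probability at least $1/2$ when a feasible solution exists. Repetition makes the failure probability exponentially small.

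Our main result is that ESA is solved in randomized time $\Delta^{O(1)}\cdot\poly$ (Theorem~\ref{thm:esa}). Hence optimal matching under constraints on the means of a fixed number of integer covariates, written in unary, takes randomized polynomial time for arbitrary distances (Corollary~\ref{cor:means}). Combining this with a proximity argument, we solve $\kappa$-BM and MSBM in time that depends on the \emph{sum} of the numbers of levels instead of their product (Theorem~\ref{thm:bm}). Table~\ref{tab:results} lists the bounds.

\begin{table}[ht]
\centering
\caption{Randomized running times obtained here, for distances written in binary.}
\label{tab:results}
\medskip
\begin{tabular}{|l|l|l|}
\hline
Problem & Running time & Reference\\
\hline
ESA & $\Delta^{O(1)}\cdot\poly$ & Theorem~\ref{thm:esa}\\
$\kappa$-TM & $(\kappa n\Delta+1)^{O(d)}\cdot\poly$ & Corollary~\ref{cor:means}\\
$\kappa$-TM & $(2\Delta)^{O(d^2)}\cdot\poly$ & Theorem~\ref{thm:fpt}\\
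$\kappa$-BM and MSBM & $(2P)^{O(\Lambda^2)}\cdot\poly$ & Theorem~\ref{thm:bm}\\
The same, $P\ge2$ binary covariates & $2^{O(P^2\log P)}\cdot\poly$ & Theorem~\ref{thm:bm}\\
\hline
\end{tabular}
\end{table}

The algorithm reads the distances bit by bit, as in scaling algorithms for flows \cite{Gabow}. Instead of dual prices, it maintains an arithmetic program for a generating function of the nearly optimal feasible selections. Two tools make this possible. The first replaces such a program by one whose length does not depend on the number of bits read (Theorem~\ref{thm:compress}). The second updates the program when one distance changes, by solving polynomially many ordinary assignment problems (Theorem~\ref{thm:derivative} and Lemma~\ref{lem:coordinate}).

The results have the following limits. ESA with labels written in binary contains subset sum with a prescribed cardinality, so it is NP-hard. Our polynomials have large degree, and we do not propose the algorithms for practical use. For two covariates $\Lambda^2\ge K$, so the gain over \cite{HLR} concerns three or more covariates. Finally, the method needs the labels to be on the samples. We do not settle exact matching with binary weights and labels on the edges, or the two-covariate case of \cite{HLR} with binary distances and only one covariate of bounded size.

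\subsection{Paper overview}

Section~\ref{sec:prelim} sets up the algebraic notions. Sections~\ref{sec:compress} and~\ref{sec:derivative} develop the two tools. Section~\ref{sec:esa} gives the algorithm for ESA, and Section~\ref{sec:fpt} gives the fixed-parameter algorithms. The only use of randomness is explained in Appendix~\ref{app:random}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Symbolic algorithms.}
Let $\F$ be a finite field with enough elements for the interpolations below. A \emph{symbolic algorithm} may introduce indeterminates. Its \emph{current field} consists of the rational functions over $\F$ in the indeterminates introduced so far. A step is an ordinary bit operation, the introduction of an indeterminate or a constant of $\F$, an arithmetic operation in the current field, or a test for zero. The algorithm has no other access to field elements. In particular, it cannot differentiate them. By Lemma~\ref{lem:random}, a symbolic algorithm with polynomially many steps yields a randomized polynomial time algorithm.

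Vectors or matrices are \emph{generic over} a field $\LL$ if all their entries together are algebraically independent over $\LL$. They are \emph{fresh} if their entries are new indeterminates. A nonzero polynomial over $\LL$ does not vanish at a generic point. An invertible affine transformation over $\LL$ maps generic points to generic points.

Let $t$ be a separate variable, which never belongs to the current field. For a field $\LL$ put
\[
\cO_\LL=\{f/g:\ f,g\in\LL[t],\ g(0)\ne0\}.
\]
This is a principal ideal domain, and its units are the elements that are nonzero modulo $t$. An element modulo $t^q$ is a list of $q$ coefficients in $\LL$.

\paragraph{Forms.}
An \emph{$r$-form} in dimension $m$ is an alternating multilinear function of $r$ vectors with $m$ entries. We identify an $r$-tuple of vectors with the $m\times r$ matrix having these columns. Every $r$-form can be written as
\[
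h(V)=\sum_{B\subseteq\{1,\dots,m\},\ |B|=r}h_B\det V_B ,
\]
where $V_B$ consists of the rows indexed by $B$. The numbers $h_B$ are the \emph{coordinates} of $h$. We have $h_B=h(E_B)$, where $E_B$ lists the unit vectors $e_j$, $j\in B$, in increasing order. A $0$-form is a scalar. A form is \emph{over $\cO_\LL$} if its coordinates lie in $\cO_\LL$. Its arguments will have entries in $\LL$ or in an extension field, and will never involve $t$.

For $r\ge1$, an $r$-form over $\cO_\LL$ has \emph{rank at most $N$} if
\begin{equation}\label{eq:rank}
h(V)=\sum_{l=1}^N\det(C_lV)\qquad\text{for some } C_1,\dots,C_N\in\LL(t)^{r\times m}.
\end{equation}
The summands may contain very large negative powers of $t$, which cancel in the sum. Neither of our two tools is given the matrices $C_l$.

Fixing some, but not all, of the arguments preserves the bound on the rank, over the field that contains the fixed vectors. Indeed, row operations of determinant one turn $C_lv$ into a multiple of a unit vector, and we can expand along this column.

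\paragraph{Spanning sets.}
Let $h$ be an $r$-form over $\cO_\LL$ of rank at most $N$, and let $0\le i\le r$. Consider the $\cO_\LL$-module generated by the $(r-i)$-forms $h(x,\cdot)$, where $x$ ranges over the $i$-tuples of unit vectors. It is free, with a basis $h_1,\dots,h_\nu$. Laplace expansion of \eqref{eq:rank} along the first $i$ columns puts all the $h(x,\cdot)$ in the span of $N\binom ri$ forms over $\LL(t)$. Thus
\begin{equation}\label{eq:nu}
\nu\le N\binom ri .
\end{equation}
For every $i$-tuple $x$ we have $h(x,\cdot)=\sum_l c_l(x)h_l$, where the $c_l$ are $i$-forms over $\cO_\LL$. Let $\omega_l$ be $c_l$ modulo $t$, and put $\omega(x)=(\omega_1(x),\dots,\omega_\nu(x))$. The vectors $\omega(x)$, for tuples $x$ of unit vectors, span $\LL^\nu$, because the corresponding forms generate the module. In particular, $\omega_1,\dots,\omega_\nu$ are linearly independent.

A set $X$ of $i$-tuples over a field $\LL'\supseteq\LL$ \emph{spans} $h$ if $h_1,\dots,h_\nu$ are $\cO_{\LL'}$-linear combinations of the forms $h(x',\cdot)$, $x'\in X$. Then every $h(x,\cdot)$ is such a combination too, after enlarging $\LL'$ to contain the entries of $x$. We use the following criterion:
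\begin{equation}\label{eq:criterion}
\text{$X$ spans $h$ if the vectors $\omega(x)$, $x\in X$, have rank $\nu$.}
\end{equation}
It holds because a $\nu\times\nu$ submatrix of $(c_l(x))$ then has a unit as its determinant.

\begin{lemma}\label{lem:generic}
Let $h$ be an $r$-form over $\cO_\LL$ of rank at most $N$, and let $Q\ge N2^r$. Any $Q$ tuples of length $i$ that are generic over $\LL$ span $h$.
\end{lemma}

\begin{proof}
By \eqref{eq:nu}, $\nu\le Q$. The determinant of $\omega(x^1),\dots,\omega(x^\nu)$ is a polynomial over $\LL$ in the entries of the tuples. It is nonzero for some tuples of unit vectors, and hence for generic tuples. Apply \eqref{eq:criterion}.
\end{proof}

\paragraph{Programs.}
Let $f$ be an $n$-form over $\cO_\LL$, where $\LL$ is the current field. A \emph{program for $f$ modulo $t^q$} is a sequence of instructions. Each instruction is an entry of a variable $m\times n$ matrix $V$, a constant from $\LL$, or an arithmetic operation on two earlier results. No divisor is zero in $\LL(V)$, and $q$ designated results equal the coefficients of $1,t,\dots,t^{q-1}$ in $f(V)$. The \emph{length} is the number of instructions.

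A program can be run at any generic matrix. To evaluate $f$ at an arbitrary matrix $V_0$ over the current field, take a fresh $V$ and use
\begin{equation}\label{eq:interpolate}
f(V_0)=\sum_{l=0}^n\lambda_l\,f(V_0+\zeta_lV).
\end{equation}
Here $\zeta_0,\dots,\zeta_n$ are distinct nonzero elements of $\F$, and the $\lambda_l\in\F$ are the Lagrange coefficients that give the value at $0$ of a polynomial of degree at most $n$.

\section{Short programs for forms of low rank}\label{sec:compress}

This section proves the following theorem. We treat forms with few arguments first, then prove a spanning property of generic vectors, and finally combine the two.

\begin{theorem}\label{thm:compress}
Let $\LL$ be the current field, and let $f$ be an $n$-form in dimension $m$ over $\cO_\LL$ of rank at most $N$. Given $N$ and a program of length $S$ for $f$ modulo $t^q$, a symbolic algorithm constructs a program for $f$ modulo $t^q$ whose length is bounded by a fixed polynomial in $m,n,N,q$ alone. The number of steps is polynomial in $S,m,n,N,q$.
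\end{theorem}

\subsection{Forms with few arguments}

The next two lemmas adapt the Hankel matrix method for learning multiplicity automata \cite{BBBKV} to the ring $\cO_\LL$. The point is that no precision in $t$ is lost.

\begin{lemma}\label{lem:complete}
Let $h$ be an $r$-form over $\cO_\LL$. Suppose that a finite set $X$ of $i$-tuples and a finite set $Y$ of $(r-i)$-tuples both span $h$. For any $i$-tuple $x$ and $(r-i)$-tuple $y$, the value $h(x,y)$ modulo $t^q$ can be computed from the values
\[
h(x',y'),\quad h(x,y'),\quad h(x',y)\qquad(x'\in X,\ y'\in Y)
\]
modulo $t^q$. The number of steps is polynomial in $|X|,|Y|,q$.
\end{lemma}

\begin{proof}
Work over a field $\LL'$ containing all the entries. Find elements $c_{x'}$ modulo $t^q$ such that
\[
h(x,y')\equiv\sum_{x'\in X}c_{x'}h(x',y')\pmod{t^q}\qquad\text{for all }y'\in Y.
\]
This is a linear system over $\LL'$ in $q|X|$ unknowns, and it has a solution because $X$ spans $h$. Take any solution. Since $Y$ spans $h$, the form $h(\cdot,y)$ is an $\cO_{\LL'}$-linear combination of the forms $h(\cdot,y')$. The same combination of the congruences gives $h(x,y)\equiv\sum_{x'}c_{x'}h(x',y)\pmod{t^q}$.
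\end{proof}

For $s\ge1$ put $Q=N2^s$. Given $s$-tuples $x^1,\dots,x^Q,y^1,\dots,y^Q$ that are generic over $\LL$, we call the set of all tuples
\[
(x^j_1,\dots,x^j_{i-1},\,e_c,\,y^l_{i+1},\dots,y^l_s),\qquad 1\le i\le s,\quad 1\le j,l\le Q,\quad 1\le c\le m,
\]
a \emph{test set} over $\LL$ in dimension $m$. It has at most $smQ^2$ members.

\begin{lemma}\label{lem:test}
Let $h$ be an $s$-form over $\cO_\LL$ of rank at most $N$. From its values modulo $t^q$ on a test set over $\LL$, any value $h(u_1,\dots,u_s)$ modulo $t^q$ can be computed in a number of steps polynomial in $m,Q,q$.
\end{lemma}

\begin{proof}
For $i=1,\dots,s$ we compute $h(u_1,\dots,u_i,y^l_{i+1},\dots,y^l_s)$ for all $l$. For $i=1$ these values follow from the test values by linearity. For $i>1$ apply Lemma~\ref{lem:complete} with
\[
X=\{(x^j_1,\dots,x^j_{i-1})\}_j,\qquad Y=\{(y^j_i,\dots,y^j_s)\}_j,
\]
$x=(u_1,\dots,u_{i-1})$ and $y=(u_i,y^l_{i+1},\dots,y^l_s)$. Both sets span $h$ by Lemma~\ref{lem:generic}. The values $h(x,y')$ were found at stage $i-1$. The values $h(x',y')$ and $h(x',y)$ follow from the test values by linearity in argument $i$.
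\end{proof}

\subsection{Tuples that contain a generic vector}

The following inequality is of the type given by Green's hyperplane restriction theorem \cite{Green} and by algebraic shifting \cite{Kalai}. We include a proof that is valid in every characteristic.

\begin{lemma}\label{lem:dimension}
Let $\cW$ be a vector space of $\alpha$-forms with coordinates in $\LL$, and let the vectors $g_1,\dots,g_\beta$ be generic over $\LL$. Suppose that a nonzero linear combination $\omega$ of members of $\cW$, with coefficients in $\LL(g_1,\dots,g_\beta)$, satisfies $\omega(g_i,\cdot)=0$ for all $i$. (For $\alpha=0$ this condition is void.) Then $\dim\cW\ge\binom{\alpha+\beta}{\alpha}$.
\end{lemma}

\begin{proof}
We use induction on $\alpha+\beta$. If $\alpha=0$ or $\beta=0$, the claim is that $\cW\ne0$, which holds. Otherwise, extend the scalars of $\cW$ to $\LL_1=\LL(g_1)$. Let $\cW'$ and $\cW''$ be the kernel and the image of the map $\phi\mapsto\phi(g_1,\cdot)$ on this space, so that $\dim\cW=\dim\cW'+\dim\cW''$.

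The form $\omega$ is a combination of members of $\cW'$, and $g_2,\dots,g_\beta$ are generic over $\LL_1$. By induction, $\dim\cW'\ge\binom{\alpha+\beta-1}{\alpha}$.

Take a further generic vector $v$, and let $D$ be differentiation with respect to $g_1$ in the direction $v$. Since $\cW$ is defined over $\LL$, the form $D\omega$ is again a combination of members of $\cW$. Differentiating $\omega(g_1,\cdot)=0$ gives
\[
\omega(v,\cdot)=-(D\omega)(g_1,\cdot).
\]
So $\omega(v,\cdot)$ is a combination of members of $\cW''$. It is nonzero because $v$ is generic. It vanishes when its first argument is one of $g_2,\dots,g_\beta,v$, and these $\beta$ vectors are generic over $\LL_1$. By induction, $\dim\cW''\ge\binom{\alpha+\beta-1}{\alpha-1}$. Adding the two bounds proves the lemma.
\end{proof}

For the rest of this section put
\[
\alpha=\lfloor\log_{3/2}N\rfloor+1,\qquad s=2\alpha-1,\qquad Q=N2^s .
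\]
Then $(3/2)^\alpha>N$ and $Q\le4N^5$.

\begin{lemma}\label{lem:span}
Let $h$ be a $2\alpha$-form over $\cO_\LL$ of rank at most $N$, and let $g_1,\dots,g_{2\alpha}$ be generic over $\LL$. The $\alpha$-tuples that consist of one of the $g_i$ followed by unit vectors span $h$.
\end{lemma}

\begin{proof}
Let $\omega_1,\dots,\omega_\nu$ be the linearly independent forms of Section~\ref{sec:prelim} for tuples of length $\alpha$. Suppose that the given tuples do not span $h$. By \eqref{eq:criterion}, a nonzero combination $\phi$ of the $\omega_l$ vanishes on all of them. This means that $\phi(g_i,\cdot)=0$ for all $i$. Lemma~\ref{lem:dimension} gives
\[
\nu\ge\binom{3\alpha}{\alpha}=\binom{2\alpha}{\alpha}\prod_{i=0}^{\alpha-1}\frac{3\alpha-i}{2\alpha-i}
\ge\Bigl(\frac32\Bigr)^{\alpha}\binom{2\alpha}{\alpha}>N\binom{2\alpha}{\alpha},
\]
contrary to \eqref{eq:nu}.
\end{proof}

\subsection{Forms with many arguments}

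We now recover a form from its values at matrices that differ from one generic matrix by a matrix of rank at most $s$. The argument is in the spirit of flat extensions of moment matrices \cite{LM}, and of the concentration of rank on low order terms after a shift \cite{ASS}.

Fix vectors $g_1,\dots,g_n$, and write $G_r=(g_1,\dots,g_r)$. For an $r$-form $h$, an $m\times j$ matrix $U$ and an $r\times j$ matrix $H$, define
\[
\Phi_h(U;H)=\text{the coefficient of $\tau_1\cdots\tau_j$ in } h\bigl(G_r+U\diag(\tau_1,\dots,\tau_j)H^{\mathsf T}\bigr).
\]

\begin{lemma}\label{lem:phi}
Let $h$ be an $r$-form over $\cO_\LL$ of rank at most $N$. Let $\LL'\supseteq\LL$ contain the entries of $G_r$, $U$ and $H$, and let $1\le j\le r$.
\begin{enumerate}
\item[(a)] Both $\Phi_h(\cdot;H)$ and $\Phi_h(U;\cdot)$ are $j$-forms over $\cO_{\LL'}$ of rank at most $N$.
\item[(b)] If the columns of $H$ are dependent, then $\Phi_h(U;H)=0$. Otherwise, for any invertible $T$ with $H^{\mathsf T}T=(I\ \ 0)$,
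\[
\Phi_h(U;H)=(\det T)^{-1}\,h(U,\text{ the last $r-j$ columns of }G_rT).
\]
\item[(c)] If $h'=h(\cdot,v)$ and $H'$ is an $(r-1)\times j$ matrix, then $\Phi_{h'}(U;H')=\Phi_h(U,v;H',e_r)$, where a zero row is appended to $H'$ on the right-hand side.
\item[(d)] For $l\le r$ and vectors $\eta_0,\dots,\eta_j$ with $r$ entries,
\[
\Phi_h(g_l,U;\eta_0,\dots,\eta_j)=\sum_{i=0}^j(-1)^i(\eta_i)_l\,\Phi_h(U;\eta_0,\dots,\eta_{i-1},\eta_{i+1},\dots,\eta_j).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The expression $\Phi_h$ is linear in the coordinates of $h$ and polynomial in $G_r,U,H$, so its values lie in $\cO_{\LL'}$. For one summand $h(V)=\det(CV)$, a Schur complement gives
\[
h\bigl(G_r+U\diag(\tau)H^{\mathsf T}\bigr)=\det\begin{pmatrix}CG_r&CU\\-\diag(\tau)H^{\mathsf T}&I\end{pmatrix},
\quad\text{so}\quad
\Phi_h(U;H)=\det\begin{pmatrix}CG_r&CU\\-H^{\mathsf T}&0\end{pmatrix}.
\]
In the last matrix, the columns of $U$ enter $j$ columns through a common linear map, and the other columns do not depend on $U$. The same is true of $H$ and the rows. This proves (a) and the first claim of (b). If the first column of $U$ is $g_l$, subtract column $l$ from column $r+1$ and expand along the latter. This proves (d).

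For the rest of (b), use $h(AT)=\det T\cdot h(A)$ with $A=G_r+U\diag(\tau)H^{\mathsf T}$. The matrix $AT$ is $G_rT$ with $\tau_iu_i$ added to column $i$, for $i\le j$. For (c), the variable that multiplies $v$ occurs only in column $r$, and taking its coefficient replaces that column by $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compress}]
Take a fresh matrix $V=(v_1,\dots,v_n)$. We first evaluate $f$, by \eqref{eq:interpolate}, at polynomially many matrices that do not involve $V$. From these values we then compute $f(V)$ modulo $t^q$, in a number of steps polynomial in $m,n,N,q$. The arithmetic operations of this second computation form the new program. Its constants do not involve $V$, so it remains valid when the entries of $V$ are regarded as variables.

If $n\le s$, Lemma~\ref{lem:test} provides the computation. Assume that $n>s$. Introduce, all from fresh indeterminates,
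\begin{itemize}
\item the vectors $g_1,\dots,g_n$, and tuples $z^1,\dots,z^Q$ of length $\alpha-1$, in dimension $m$;
\item a test set $\cU$ of $s$-tuples in dimension $m$;
\item a test set $\cH_r$ of $s$-tuples in dimension $r$, for $r=s,\dots,n$.
\end{itemize}
Let $f_r=f(\cdot,v_{r+1},\dots,v_n)$. This is an $r$-form over $\cO_{\LL(V)}$ of rank at most $N$. By \emph{table $r$} we mean the values $\Phi_{f_r}(U;H)$ modulo $t^q$, for $U\in\cU$ and $H\in\cH_r$.

Table $r$ lets us compute $\Phi_{f_r}(U;H)$ for any $s$-tuples $U,H$ such that $U$ does not involve the indeterminates of $\cH_r$. To do so, apply Lemma~\ref{lem:test} to $\Phi_{f_r}(\cdot;H')$ for each $H'\in\cH_r$, and then apply it to $\Phi_{f_r}(U;\cdot)$. These forms have rank at most $N$ by Lemma~\ref{lem:phi}(a). In each application, the test set is generic over a field over which the form is defined.

By Lemma~\ref{lem:phi}(b), each entry of table $n$ is obtained from at most one value of $f$, at a matrix that does not involve $V$. By the same formula, table $s$ yields
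\[
\Phi_{f_s}(v_1,\dots,v_s;e_1,\dots,e_s)=f_s(v_1,\dots,v_s)=f(V).
\]
It remains to compute table $r-1$ from table $r$, for $r>s$.

Fix $U\in\cU$ and $H\in\cH_{r-1}$. Put $H^+=(H,e_r)$, with a zero row appended to $H$, and consider the $2\alpha$-form $h=\Phi_{f_r}(\cdot;H^+)$. By Lemma~\ref{lem:phi}(c), the required entry is $h(U,v_r)$. We claim that
\[
X=\{(g_l,z^i):\ 1\le l\le r,\ 1\le i\le Q\}
\]
spans $h$. This is clear if the columns of $H^+$ are dependent, since then $h=0$. Otherwise, let $\LL_1$ be generated over $\LL$ by the entries of $V$ and $H$, and choose $T$ over $\LL_1$ as in Lemma~\ref{lem:phi}(b). The matrix $G_rT$ is generic over $\LL_1$. Let $\LL_2$ be generated over $\LL_1$ by its last $r-2\alpha$ columns. Then $h$ is a form over $\cO_{\LL_2}$ of rank at most $N$, and the first $2\alpha$ columns of $G_rT$ are generic over $\LL_2$. By Lemma~\ref{lem:span}, the tuples that begin with one of these columns span $h$. These columns are linear combinations of $g_1,\dots,g_r$, so the tuples that begin with some $g_l$ span $h$ as well. Finally, by Lemma~\ref{lem:generic}, the tuples $z^1,\dots,z^Q$ span each of the $s$-forms $h(g_l,\cdot)$. The claim follows.

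Split $(U,v_r)$ into two $\alpha$-tuples and apply Lemma~\ref{lem:complete} with $Y=X$. Every value of $h$ that the lemma needs has some $g_l$ among its arguments. Move that argument to the front. Lemma~\ref{lem:phi}(d) then expresses the value through $s+1$ values of $\Phi_{f_r}$ at pairs of $s$-tuples. The first tuple of each pair does not involve $\cH_r$, so table $r$ supplies these values.

There are at most $n$ tables. Each has at most $s^2mnQ^4$ entries, and each entry is computed from the preceding table in polynomially many steps. Since $Q\le4N^5$, the theorem follows.
\end{proof}

\section{Differentiating a form from its coordinates}\label{sec:derivative}

The constants of a program from Theorem~\ref{thm:compress} depend on the input in a way that the algorithm no longer knows. We show that the form can nevertheless be differentiated with respect to the input, provided that its individual coordinates can. The chain rule places the derivative in a space of small dimension, and a few coordinates then identify it.

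For a derivation $\partial$ of $\LL$, we write $\partial f$ for the form obtained by applying $\partial$ to each coefficient of each coordinate of $f$, expanded in powers of $t$.

\begin{theorem}\label{thm:derivative}
Let $\partial$ be a derivation of the current field $\LL$, and let $f$ be an $n$-form in dimension $m$ over $\cO_\LL$. Suppose that we are given a program of length $S$ for $f$ modulo $t^q$, and a subroutine that returns $(\partial f)_B$ modulo $t^q$ for any $B$. Then a symbolic algorithm constructs a program for $\partial f$ modulo $t^q$ with at most $S$ calls to the subroutine. The number of other steps is polynomial in $S,m,n,q$.
\end{theorem}

\begin{proof}
Regard $f$ and $\partial f$ modulo $t^q$ as vectors of $q$ forms with coordinates in $\LL$. Extend $\partial$ to $\LL(V)$ by $\partial V=0$.

Let $\gamma_1,\dots,\gamma_k$ be the constants of the program, so $k\le S$. For each $i$, differentiate the program formally with respect to its $i$th constant. That is, give this instruction the derivative $1$, give the other constants and the entries of $V$ the derivative $0$, and use the sum, product and quotient rules. This yields a program of length $O(S)$ for a vector $\Theta_i\in\LL(V)^q$. The derivation $\partial$ obeys the same rules, so induction over the instructions gives
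\[
\partial f=\sum_{i=1}^k(\partial\gamma_i)\,\Theta_i .
\]
Write $\Theta_c=\sum_ic_i\Theta_i$. Then $\partial f=\Theta_{c^*}$ for the unknown vector $c^*=(\partial\gamma_i)_i$.

We build a system of linear equations that $c^*$ satisfies, starting with the empty system. In each round, compute a basis for the solutions of the corresponding homogeneous system over the current field. For each basis vector $u$, test whether $\Theta_u=0$ by evaluating it at a fresh matrix. If all these functions are zero, then every solution $c$ of the system has $\Theta_c=\Theta_{c^*}=\partial f$. We compute one solution and return the program for $\Theta_c$.

Otherwise, take a basis vector $u$ with $\Theta_u\ne0$. We add equations that hold for $c^*$ and whose homogeneous versions do not all hold for $u$. The rank of the system then increases, which can happen at most $k$ times.

Take a fresh $m\times n$ matrix $V=(v,V')$, a fresh vector $v'$, a fresh $n\times n$ matrix $T$ and a fresh scalar $z$. Consider the following homogeneous linear equations in $c$:
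\begin{equation}\label{eq:isform}
\Theta_c(VT)=\det T\cdot\Theta_c(V),\qquad
\Theta_c(v+zv',V')=\Theta_c(v,V')+z\,\Theta_c(v',V').
\end{equation}
Each matrix at which $\Theta_c$ is evaluated here is generic, so the coefficients of the equations can be computed. The equations hold for $c^*$, because $\partial f$ is a vector of forms. If $u$ violates one of them, add them and end the round.

If $u$ satisfies them, they are identities of rational functions for $\Theta_u$. We show that $\Theta_u$ is then a vector of forms. Differentiating the second identity with respect to $z$ at $z=0$ shows that $\Theta_u(v',V')$ is linear in $v'$. The first identity remains valid for every invertible $T$. Permutation matrices show that $\Theta_u$ is linear in each column. Its reduced denominators therefore involve no column, and its components are multilinear polynomials. Their values do not change when one column is added to another, so they are alternating.

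We can now evaluate $\Theta_u$ at any matrix by \eqref{eq:interpolate}. Starting from a fresh matrix, replace the columns one at a time by unit vectors while keeping the value nonzero. By linearity, one of the $m$ choices works each time. This gives a set $B$ with $\Theta_u(E_B)\ne0$. Call the subroutine, take a fresh $V$, and add the $q$ equations
\[
\sum_{l=0}^n\lambda_l\,\Theta_c(E_B+\zeta_lV)=(\partial f)_B .
\]
They hold for $c^*$ by \eqref{eq:interpolate}. For $c=u$ their left-hand side is $\Theta_u(E_B)\ne0$, as required.
\end{proof}

\section{The exact-sum assignment (ESA) problem}\label{sec:esa}

In this section $m=n'$, $E$ is the set of allowed pairs, and $N=n\Delta+1$. We may assume that $b\le n\Delta$, since otherwise the instance is infeasible. For a set $B$ of controls write $a(B)=\sum_{j\in B}a_j$. An \emph{assignment} is a $1$-matching, and it is \emph{feasible} if its selection $B$ has $a(B)=b$.

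\subsection{The form of an instance}

Introduce an indeterminate $\xi_e$ for each $e\in E$. For a weight vector $w\in\Z_{\ge0}^E$, let $A_w$ be the $n\times m$ matrix with entry $\xi_et^{w_e}$ in position $e\in E$ and zeros elsewhere. Let $A_w[B]$ consist of its columns in $B$. Put
\[
F_w(V)=\sum_{|B|=n,\ a(B)=b}\det A_w[B]\,\det V_B .
\]
A feasible assignment $M$ contributes $\pm t^{w(M)}\prod_{e\in M}\xi_e$ to the coordinate indexed by its selection. Different assignments give different monomials, so nothing cancels. In particular, the instance is feasible if and only if $F_w\ne0$.

By the Cauchy--Binet formula, $F_w(V)$ is the coefficient of $y^b$ in $\det(A_w\diag(y^{a_1},\dots,y^{a_m})V)$. This polynomial has degree less than $N$. Interpolation at distinct points $y_1,\dots,y_N\in\F$ gives constants $\sigma_l\in\F$ such that
\begin{equation}\label{eq:sum}
F_w(V)=\sum_{l=1}^N\sigma_l\det\bigl(A_w\diag(y_l^{a_1},\dots,y_l^{a_m})V\bigr).
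\end{equation}
Up to this point we have followed the determinant method \cite{MVV,CGM}.

Suppose that the instance is feasible, and let $\mu(w)$ be the minimum weight of a feasible assignment. Define
\[
f_w=t^{-\mu(w)}F_w .
\]
The coordinates of $f_w$ are polynomials in $t$, and $f_w$ is nonzero modulo $t$. By \eqref{eq:sum}, $f_w$ has rank at most $N$ for every $w$, since a scalar factor can be absorbed in one row of each summand.

Let $\partial_e=\xi_e\,\partial/\partial\xi_e$, and let $\chi_e$ be the unit vector of the pair $e$. The operator $\partial_e$ keeps exactly the terms of the assignments that contain $e$. Therefore
\begin{align}
f_{2w}&=f_w\big|_{t\to t^2},\label{eq:double}\\
t^{\,\mu(w+\chi_e)-\mu(w)}f_{w+\chi_e}&=f_w+(t-1)\,\partial_ef_w .\label{eq:increment}
\end{align}

\begin{lemma}\label{lem:coordinate}
Given $w$, $\mu(w)$, $e$ and $B$, the coordinate $(\partial_ef_w)_B$ modulo $t^q$ can be computed in a number of steps polynomial in $m$, $q$ and the binary length of $w$ and the labels.
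\end{lemma}

\begin{proof}
The coordinate is zero if $a(B)\ne b$, if the control of $e$ is not in $B$, or if no assignment has selection $B$. Otherwise, solve the ordinary assignment problem between the treatment samples and $B$. Let $\theta\ge\mu(w)$ be its value. Let $u_i,v_j$ be optimal integral dual prices, so that their sum is $\theta$ and $w_{ij}-u_i-v_j\ge0$ for the allowed pairs with $j\in B$. Scaling rows and columns gives
\[
(f_w)_B=t^{\,\theta-\mu(w)}\det\bigl(\xi_{ij}\,t^{\,w_{ij}-u_i-v_j}\bigr)_{1\le i\le n,\ j\in B},
\]
with zeros at the forbidden pairs. To apply $\partial_e$, replace the other entries in the row of $e$ by zeros. All exponents are nonnegative, so every entry can be reduced modulo $t^q$. A division-free determinant algorithm \cite{Berkowitz} completes the computation.
\end{proof}

\subsection{The scaling algorithm}

\begin{theorem}\label{thm:esa}
The ESA problem, with distances written in binary and labels in $\{0,\dots,\Delta\}$, is solved in randomized time $\Delta^{O(1)}\cdot\poly$.
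\end{theorem}

\begin{proof}
Number the allowed pairs from $1$ to $|E|$, and give the $i$th pair $e$ the weight
\[
w^*_e=2^{|E|}\delta_e+2^{i-1}.
\]
A feasible assignment of weight $\mu(w^*)$ has minimum distance, and the lowest $|E|$ bits of $\mu(w^*)$ list its pairs. So it suffices to compute $\mu(w^*)$. We describe a symbolic algorithm.

Evaluate \eqref{eq:sum} for $w=0$ at a fresh $V$. If the result is zero, report infeasibility. Otherwise $\mu(0)=0$, and the arithmetic operations performed are a program for $f_0$, which does not involve $t$.

Let $\beta$ be the number of bits of the largest $w^*_e$, and put $w^{(i)}=\lfloor w^*/2^{\beta-i}\rfloor$ for $i=0,\dots,\beta$. Thus $w^{(0)}=0$, $w^{(\beta)}=w^*$, and $w^{(i+1)}-2w^{(i)}$ is a $0/1$ vector. Phase $i$ starts with $\mu(w^{(i)})$ and a program for $f_{w^{(i)}}$ modulo $t^n$. It produces the same data for $w^{(i+1)}$, as follows.

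First set $w=2w^{(i)}$ and $q=2n$. We have $\mu(w)=2\mu(w^{(i)})$. By \eqref{eq:double}, inserting a zero after each output gives a program for $f_w$ modulo $t^q$.

Then do the following for each pair $e$ with $w^{(i+1)}_e=2w^{(i)}_e+1$.
\begin{enumerate}
\item Construct a program for $\partial_ef_w$ modulo $t^q$, using Theorem~\ref{thm:derivative} with the subroutine of Lemma~\ref{lem:coordinate}. Here $\partial_e$ is a derivation of the whole current field. Obtain from it a program for $g=f_w+(t-1)\partial_ef_w$ modulo $t^q$.
\item Test at a fresh matrix whether $g\equiv0\pmod t$. The difference $\mu(w+\chi_e)-\mu(w)$ is $0$ or $1$, and by \eqref{eq:increment} it is $1$ exactly when $g\equiv0\pmod t$. In that case discard the first output, which divides $g$ by $t$, and decrease $q$ by one.
\item Replace $w$ by $w+\chi_e$ and update $\mu(w)$. We now have a program for the new $f_w$ modulo $t^q$. Shorten it by Theorem~\ref{thm:compress}.
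\end{enumerate}

Each weight increases by at most one during these updates, and an assignment has $n$ pairs. Hence $\mu$ increases by at most $n$ in total, and $q$ never falls below $n$. At the end of the phase we keep the first $n$ outputs and apply Theorem~\ref{thm:compress} once more.

Every $f_w$ has rank at most $N$. So every update starts from a program whose length is bounded by one fixed polynomial in $m,n,N$, regardless of the number of earlier updates. There are $\beta$ phases and at most $\beta|E|$ updates. The algorithm therefore takes $\Delta^{O(1)}\cdot\poly$ steps, and this bound does not depend on $\F$.

Apply Lemma~\ref{lem:random}. Before returning the set of pairs obtained, check directly that it is a feasible assignment.
\end{proof}

\subsection{Several covariates}

\begin{corollary}\label{cor:means}
The $\kappa$-TM problem is solved in randomized time $(\kappa n\Delta+1)^{O(d)}\cdot\poly$. The same bound holds if the vector of totals is only required to lie in a given set whose membership can be tested in polynomial time. In particular, optimal matching with lower and upper bounds on the means of a fixed number of integer covariates, written in unary, is solved in randomized polynomial time.
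\end{corollary}

\begin{proof}
Replace each treatment sample by $\kappa$ copies, so that $\kappa$-matchings become assignments. Every total lies in $\{0,\dots,D-1\}$, where $D=\kappa n\Delta+1$, and a target outside this range is infeasible. The $d$ constraints are therefore equivalent to one, with labels $\sum_lD^{l-1}(a_j)_l<D^d$ and target $\sum_lD^{l-1}b_l$. Apply Theorem~\ref{thm:esa}.

For a set of admissible totals, do this for each of its at most $D^d$ members in the range, and return the best matching found. The result is optimal whenever the run for an optimal vector of totals succeeds. Negative covariate values can be removed by a shift, since all selections have the same size.
\end{proof}

\section{Fixed-parameter tractable algorithms}\label{sec:fpt}

We now remove $n$ from the base of the exponential in Corollary~\ref{cor:means}. We use the proximity argument of Eisenbrand and Weismantel \cite{EW}, applied to alternating paths, and the aggregation of constraints in \cite{ERW}. As above, we may copy the treatment samples and assume that $\kappa=1$. For an assignment $M$, let $a(M)$ be the sum of the vectors $a_j$ over its selection.

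We need the Steinitz lemma in the form of \cite{GS}: for any norm on $\mathbb{R}^d$, vectors of norm at most $c$ with sum zero can be ordered so that every partial sum has norm at most $dc$.

\subsection{The $\kappa$-TM problem}

\begin{lemma}\label{lem:proximity}
Let $R=(39\Delta)^d$. In polynomial time one can either detect that a $1$-TM instance is infeasible, or find an assignment $M_0$ with the following properties. First, $\|a(M_0)-b\|_1\le2d\Delta$. Second, if the instance is feasible, some optimal assignment uses at most $R$ controls that $M_0$ does not use.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the polytope of all $x\in\mathbb{R}_{\ge0}^E$ with $\sum_jx_{ij}=1$ for each $i$ and $y_j:=\sum_ix_{ij}\le1$ for each $j$. Its vertices are the assignments. Minimize the total distance over $\mathcal A$ subject to $\sum_jy_ja_j=b$. If this linear program is infeasible, so is the instance. Otherwise, let $x^*$ be an optimal vertex, and let $\mathcal A_0$ be the smallest face of $\mathcal A$ containing it. Only $d$ equations were added, so $\dim\mathcal A_0\le d$. Let $M_0$ be any vertex of $\mathcal A_0$.

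Consider the graph of the pairs with $0<x^*_{ij}<1$. In each nontrivial component, the sum of the $y^*_j$ equals the number of treatment samples. So a component that has a control with fractional $y^*_j$ has $k\ge2$ such controls. Join one of them to the others by paths, and put alternating signs on each path. This gives $k-1$ directions along which $x^*$ can move both ways inside $\mathcal A$. The directions from all components are linearly independent, as their effect on $y$ shows. Hence there are at most $d$ of them, and at most $2d$ values $y^*_j$ are fractional. The integral values $y^*_j$ are constant on $\mathcal A_0$. This proves the first property.

By linear programming duality, $x^*$ minimizes $\sum\delta_{ij}x_{ij}-\pi^{\mathsf T}\sum_jy_ja_j$ over $\mathcal A$, for some $\pi\in\mathbb{R}^d$. So does every point of $\mathcal A_0$. Thus $M_0$ has minimum distance among the assignments with totals $a(M_0)$.

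Let $M^*$ be an optimal solution with the smallest symmetric difference from $M_0$. This difference consists of alternating cycles and $r$ alternating paths. Each path joins a control $j$ used only by $M_0$ to a control $j^*$ used only by $M^*$. Give it the vector $a_{j^*}-a_j$. These vectors $v_1,\dots,v_r$ have $\ell_1$-norm at most $2\Delta$, and their sum is $v=b-a(M_0)$. We must show that $r\le R$, and may assume that $r\ge1$.

No nonempty subfamily of the $v_i$ has sum zero. Otherwise, switching the corresponding paths in $M_0$ would preserve its totals, and so would not decrease its distance. Switching them in $M^*$ would then preserve feasibility without increasing the distance, and would bring $M^*$ closer to $M_0$. It follows that the partial sums of the $v_i$ are distinct in every ordering.

Apply the Steinitz lemma to the vectors $v_i-v/r$, whose $\ell_1$-norm is at most $4\Delta$. In the resulting order, the partial sums of the $v_i$ are integer vectors of norm at most $4d\Delta+\|v\|_1\le6d\Delta$. Therefore
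\[
r\le2^d\binom{6d\Delta+d}{d}\le\bigl(2\mathrm{e}(6\Delta+1)\bigr)^d\le R.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:fpt}
The $\kappa$-TM problem, with distances written in binary, is solved in randomized time $(2\Delta)^{O(d^2)}\cdot\poly$.
\end{theorem}

\begin{proof}
Compute $M_0$ by Lemma~\ref{lem:proximity}. Let $\epsilon_j=0$ if $M_0$ uses control $j$, and $\epsilon_j=1$ otherwise. Put $D=2R\Delta+1$. For each $r=0,\dots,\min\{R,n\}$, solve the ESA instance with labels and target
\[
\tilde a_j=\epsilon_j+(n+1)\sum_{l=1}^dD^{l-1}(a_j)_l,\qquad
\tilde b=r+(n+1)\sum_{l=1}^dD^{l-1}b_l .
\]
Return the best assignment found.

Let $M$ be feasible for one of these instances. Reducing modulo $n+1$ shows that $M$ uses exactly $r$ controls that $M_0$ does not use. So every entry of $z=a(M)-b$ has absolute value at most $r\Delta+2d\Delta<D$. Also $\sum_lD^{l-1}z_l=0$. The first nonzero entry of $z$ would be divisible by $D$, and hence $z=0$. Thus $M$ is feasible for the given instance.

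Conversely, the optimal assignment of Lemma~\ref{lem:proximity} is feasible for one of the ESA instances. The labels are at most $1+(n+1)D^d$, and $D^d=(2\Delta)^{O(d^2)}$. Theorem~\ref{thm:esa} gives the running time.
\end{proof}

\subsection{The $\kappa$-BM and MSBM problems}

\begin{theorem}\label{thm:bm}
For $P$ covariates with $\Lambda$ levels in total and distances written in binary, the $\kappa$-BM problem, for any $\kappa$, and the MSBM problem are solved in randomized time $(2P)^{O(\Lambda^2)}\cdot\poly$. For $P\ge2$ binary covariates this is $2^{O(P^2\log P)}\cdot\poly$.
\end{theorem}

\begin{proof}
For $\kappa$-BM, let $a_j\in\{0,1\}^\Lambda$ indicate the levels of control $j$, and let $b$ list the numbers $\kappa\ell_{p,i}$. Apply Theorem~\ref{thm:fpt} with $d=\Lambda$ and $\Delta=P$.

For MSBM, add one dummy control for each treatment sample, with the same levels. It may be matched only to that sample, at distance $\Omega=1+n\max\delta_{ij}$. A pair with a dummy contributes equally to the two groups at every level. So the finely balanced assignments of the enlarged instance correspond to matchings between treatment and control selections that have equal counts at every level. The cost of such an assignment is the original distance plus $\Omega$ times the number of treatment samples left out. Since $\Omega$ exceeds every original total distance, an optimal solution of this $1$-BM instance solves MSBM.
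\end{proof}

\appendix

\section{Replacing indeterminates by random values}\label{app:random}

\begin{lemma}\label{lem:random}
Suppose that a symbolic algorithm with a bit string as output is correct and takes at most $Z$ steps for every finite field $\F$ with at least $Z2^{Z+2}$ elements. Given $Z$, it can be simulated by a randomized algorithm that runs in time polynomial in $Z$ and gives the same output with probability at least $1/2$.
\end{lemma}

\begin{proof}
Construct a field $\F$ of order $2^k\ge Z2^{Z+2}$ with $k=O(Z)$, which takes polynomial time \cite{Shoup}. Replace each indeterminate by an independent uniform element of $\F$. Stop with failure upon a division by zero or after $Z$ steps.

Consider the symbolic run. Represent each field element that it computes by a numerator and a denominator, formed by the usual rules for fractions without cancellation. One operation at most doubles the largest degree, so all degrees are at most $2^Z$. There are at most $2Z$ such polynomials. By the Schwartz--Zippel lemma \cite{Schwartz}, each nonzero one vanishes at the random point with probability at most $2^Z/|\F|$. With probability at least $1/2$, none of them does. In that case, by induction on the steps, the two runs perform the same operations and all their tests have the same outcomes.
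\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ASS} M. Agrawal, C. Saha, and N. Saxena, \emph{Quasi-polynomial hitting-set for set-depth-$\Delta$ formulas}, in Proc. STOC, 2013.

\bibitem{BBBKV} A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio, \emph{Learning functions represented as multiplicity automata}, J. ACM, 47 (2000).

\bibitem{Berkowitz} S. J. Berkowitz, \emph{On computing the determinant in small parallel time using a small number of processors}, Inform. Process. Lett., 18 (1984).

\bibitem{CGM} P. M. Camerini, G. Galbiati, and F. Maffioli, \emph{Random pseudo-polynomial algorithms for exact matroid problems}, J. Algorithms, 13 (1992).

\bibitem{DKS} I. Doron-Arad, A. Kulik, and H. Shachnai, \emph{Lower bounds for matroid optimization problems with a linear constraint}, in Proc. ICALP, 2024; arXiv:2307.07773.

\bibitem{Du} Y. Du, \emph{Bipartite exact matching in P}, arXiv:2604.01571, 2026.

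\bibitem{ERW} F. Eisenbrand, L. Rohwedder, and K. W\k{e}grzycki, \emph{Sensitivity, proximity and FPT algorithms for exact matroid problems}, in Proc. FOCS, 2024; arXiv:2404.03747.

\bibitem{EW} F. Eisenbrand and R. Weismantel, \emph{Proximity results and faster algorithms for integer programming using the Steinitz lemma}, ACM Trans. Algorithms, 16 (2020).

\bibitem{Gabow} H. N. Gabow, \emph{Scaling algorithms for network problems}, J. Comput. System Sci., 31 (1985).

\bibitem{Green} M. Green, \emph{Restrictions of linear series to hyperplanes, and some results of Macaulay and Gotzmann}, in Algebraic Curves and Projective Geometry, Lecture Notes in Math. 1389, Springer, 1989.

\bibitem{GS} V. S. Grinberg and S. V. Sevast'yanov, \emph{Value of the Steinitz constant}, Funct. Anal. Appl., 14 (1980).

\bibitem{HLR} D. S. Hochbaum, A. Levin, and X. Rao, \emph{Algorithms and complexity for variants of covariates fine balance}, arXiv:2009.08172, 2020.

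\bibitem{Kalai} G. Kalai, \emph{Algebraic shifting}, in Computational Commutative Algebra and Combinatorics, Adv. Stud. Pure Math. 33, 2002.

\bibitem{LM} M. Laurent and B. Mourrain, \emph{A generalized flat extension theorem for moment matrices}, Arch. Math., 93 (2009).

\bibitem{Lenstra} H. W. Lenstra, Jr., \emph{Integer programming with a fixed number of variables}, Math. Oper. Res., 8 (1983).

\bibitem{LOX} S. Liu, T. Oki, and C. Xu, \emph{Proximity theorem and FPT algorithm for minimum group-labeled matroid bases}, arXiv:2610.32798, 2026.

\bibitem{MVV} K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, \emph{Matching is as easy as matrix inversion}, Combinatorica, 7 (1987).

\bibitem{PY} C. H. Papadimitriou and M. Yannakakis, \emph{The complexity of restricted spanning tree problems}, J. ACM, 29 (1982).

\bibitem{PKSR} S. D. Pimentel, R. R. Kelz, J. H. Silber, and P. R. Rosenbaum, \emph{Large, sparse optimal matching with refined covariate balance in an observational study of the health outcomes produced by new surgeons}, J. Amer. Statist. Assoc., 110 (2015).

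\bibitem{RRS} P. R. Rosenbaum, R. N. Ross, and J. H. Silber, \emph{Minimum distance matched sampling with fine balance in an observational study of treatment for ovarian cancer}, J. Amer. Statist. Assoc., 102 (2007).

\bibitem{Schwartz} J. T. Schwartz, \emph{Fast probabilistic algorithms for verification of polynomial identities}, J. ACM, 27 (1980).

\bibitem{Shoup} V. Shoup, \emph{New algorithms for finding irreducible polynomials over finite fields}, Math. Comp., 54 (1990).

\bibitem{YSSR} D. Yang, D. S. Small, J. H. Silber, and P. R. Rosenbaum, \emph{Optimal matching with minimal deviation from fine balance in a study of obesity and surgical outcomes}, Biometrics, 68 (2012).

\bibitem{Zub} J. R. Zubizarreta, \emph{Using mixed integer programming for matching in an observational study of kidney failure after surgery}, J. Amer. Statist. Assoc., 107 (2012).

\end{thebibliography}

\end{document}
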